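\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sump}{\sideset{}{'}\sum}
\allowdisplaybreaks

\title{A Short Proof of Horizon-Optimal Sample Complexity\\
for Model-Free Learning in Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

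\begin{abstract}
Feng, Yin, Wang, Yang and Liang showed that Q-learning with min-gap reference
values finds an $\epsilon$-approximate Nash equilibrium of a two-player
zero-sum Markov game in $\widetilde O(H^3SAB/\epsilon^2)$ episodes, up to
lower-order terms. We give a short, self-contained proof for the same learning
algorithm, with a smaller lower-order term. The proof rests on one estimate:
the \emph{squared} gaps between optimistic and pessimistic values have a
polylogarithmic sum. This follows by squaring the Hoeffding update. It then
controls the error of the reference values, the variance of the advantage, and
the total variance of the equilibrium value. We also make explicit a convention
in the output policy that the original proof uses tacitly, and show by an
example that the theorem needs it.
\end{abstract}

\section{Introduction}
In multi-agent reinforcement learning (RL), several players learn to act in an
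environment that none of them knows in advance. The basic competitive model is
the two-player zero-sum Markov game, with horizon $H$, $S$ states, and $A$ and
$B$ actions for the two players. The basic question is how many episodes of
self-play are needed to find an $\epsilon$-approximate Nash equilibrium.

Model-based methods, which estimate the transition kernel, need
$\widetilde O(H^3SAB/\epsilon^2)$ episodes \cite{LYBJ}, and the dependence on
$H$, $S$ and $\epsilon$ cannot be improved \cite{BJ}. Feng et al.\ \cite{F}
obtained the same rate with a model-free algorithm. Their algorithm fits on a
page, but its analysis passes through a long chain of variance comparisons and
error terms. This suggests the following question:
\begin{center}\bf
Does the optimal horizon dependence of model-free self-play have a short proof?
\end{center}
We give such a proof. Our contributions are as follows.

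\smallskip\noindent{\bf Sample complexity bound.}
We prove the main theorem of \cite{F} for their learning algorithm, with their
bonuses and any equilibrium oracle. The only outside results used are the
Azuma--Hoeffding inequality and the Bellman equations for the value of the game.

\smallskip\noindent{\bf Technical analysis.}
Four parts of the original argument are removed. (We use the numbering of the
arXiv version of \cite{F}.)
\begin{itemize}
\item Large gaps are counted there by a recursion over arbitrary weight
sequences and a rearrangement argument (Appendix F). We square one inequality
and sum it.
\item Empirical variances are compared there with true variances, in both
directions, and then with those of the executed policies (Appendices E, G.3 and
G.4). We make none of these comparisons. An empirical variance is at most the
mean square about any constant, and the resulting squares telescope.
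\item A martingale sum whose weights depend on the future needs separate
treatment there (Appendix G.2). We exchange sums while all terms are
nonnegative and apply concentration afterwards, so this sum never appears.
\item Optimism and the guarantee for the output policy are proved by separate
inductions (Appendices E and H). One induction gives both.
\end{itemize}

\subsection{Related Work}
\noindent{\bf Two-player zero-sum games.}
Coarse correlated equilibria were used for optimistic planning in \cite{XCWY}.
Nash Q-learning with certified output policies is analyzed in \cite{BJY}, and
our Step I follows their induction, as adapted to stages in \cite{F}. Besides
\cite{F}, the closest work is \cite{LJSY}. It reaches the same rate with a
different algorithm, based on learning rates and early settlement of the
reference. That algorithm outputs Markov policies and its burn-in cost is linear
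in $S$; we claim neither property.

\smallskip\noindent{\bf Single-agent RL.}
Recursions that lose a factor $1+1/H$ per step appear in \cite{AOM,JABJ}.
Stages, the reference-advantage decomposition and the counting in
Lemma~\ref{lem:count} are from \cite{ZZJ}. That a reference of constant accuracy
suffices is known from \cite{LSCC}. Recent analyses of variance-based bonuses in
Q-learning include \cite{ZZX,ZXZ}. Cumulative squared gaps were used for
model-based algorithms in \cite{ZB,EMGM}, and total variances are bounded by
telescoping squares in \cite{ZJD}. We carry these two ideas over to stage-based
Q-learning in games, where the first also accounts for the min-gap rule.

\smallskip\noindent{\bf Concentration.}
Lemma~\ref{lem:conc} is an empirical Bernstein inequality of a known type
\cite{FGL,W,HRMS}. We include its proof, which uses the inequality
$e^{z-z^2}\le1+z$ as in \cite{CMS,W}.

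\section{Preliminaries}
Each episode starts at a fixed state $s_1$. At step $h\in[H]$ the players see a
state $s$ and simultaneously choose actions $a$ and $b$. Write $x=(s,a,b)$. The
min-player pays the max-player $r_h(x)\in[0,1]$, and the next state is drawn
from $P_h(\cdot|x)$. We write $P_hf(x)=\E_{s'\sim P_h(\cdot|x)}f(s')$.

\smallskip\noindent{\bf Best response, equilibrium value.}
Policies may be randomized and may depend on the history. For a min-player
policy $\nu$ started at step $h$, let $V_h^{\dagger,\nu}(s)$ be the largest
expected total reward that the max-player can obtain against it from $s$. Define
$V_h^{\mu,\dagger}(s)$ symmetrically. The value of the game satisfies
$V^*_{H+1}=0$ and
\[
Q_h^*=r_h+P_hV_{h+1}^*,\qquad
V_h^*(s)=\max_{p}\min_{q}\E_{a\sim p,\,b\sim q}\,Q_h^*(s,a,b),
\]
and $V_h^{\mu,\dagger}\le V_h^*\le V_h^{\dagger,\nu}$ for all $\mu,\nu$ \cite{FV}.

\smallskip\noindent{\bf Learning objective.}
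A pair $(\mu,\nu)$ is an \emph{$\epsilon$-approximate Nash equilibrium} if
$V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)\le\epsilon$.

\smallskip\noindent{\bf Notation.}
There are $K$ episodes, and $L=\log(3K)$. Episode $k$ visits
$x_h^k=(s_h^k,a_h^k,b_h^k)$ at step $h$. A superscript $k$ on a table denotes
its content at the start of episode $k$. For a set $J$ of episodes,
\[
\av{y}_J=\frac1{|J|}\sum_{\ell\in J}y^\ell,\qquad
\Var_J(y)=\av{y^2}_J-\av{y}_J^2=\min_{c\in\mathbb R}\av{(y-c)^2}_J .
\]
The symbols $\lesssim$ and $O$ hide universal constants, and $\widetilde O$ also
hides logarithmic factors.

\section{Algorithm Design}
We recall the learning algorithm of \cite[Algorithm 3]{F}, writing its running
sums as averages.

\smallskip\noindent{\bf Stages and candidates.}
The visits to each $(h,x)$ are split into stages of lengths $e_1=H$ and
$e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. When a stage ends, let $J$ be its set of
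episodes, and let $I\supseteq J$ be the set of all episodes that have visited
$(h,x)$. Put $\check n=|J|$ and $n=|I|$, and let
$v^\ell=\oV_{h+1}^\ell(s_{h+1}^\ell)$ and
$u^\ell=\oV_{h+1}^{\rf,\ell}(s_{h+1}^\ell)$. The two optimistic
\emph{candidates} are
\[
\oQ^{(1)}=r_h(x)+\av{v}_J+\gamma,\qquad
\oQ^{(2)}=r_h(x)+\av{u}_I+\av{v-u}_J+\ob,
\]
where $\gamma=2H\sqrt{\iota/\check n}$ and
\begin{equation}\label{eq:bonus}
\ob=c_1\sqrt{\frac{\Var_I(u)\,\iota}{n}}
+c_2\sqrt{\frac{\Var_J(v-u)\,\iota}{\check n}}
+c_3H\Big(\frac\iota n+\frac\iota{\check n}
+\frac{\iota^{3/4}}{n^{3/4}}+\frac{\iota^{3/4}}{\check n^{3/4}}\Big).
\end{equation}
The bonus $\ub$ and the pessimistic candidates $\uQ^{(1)},\uQ^{(2)}$ are formed
in the same way from $\uV$ and $\uV^{\rf}$, with the bonuses subtracted.

\smallskip\noindent{\bf Coarse correlated equilibrium (CCE).}
Given matrices $\oQ,\uQ$, the oracle returns any distribution $\pi$ on action
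pairs whose marginals $\mu,\nu$ satisfy
\begin{equation}\label{eq:cce}
\E_\pi\oQ\ge\max_a\E_{b\sim\nu}\oQ(a,b),\qquad
\E_\pi\uQ\le\min_b\E_{a\sim\mu}\uQ(a,b).
\end{equation}

\begin{algorithm}[ht]
\caption{Q-learning with min-gap reference values \cite{F}}\label{alg}
\begin{algorithmic}[1]
\STATE For $h\in[H]$, set $\oQ_h=\oV_h=H-h+1$, $\oV_h^{\rf}=H$,
$\uQ_h=\uV_h=\uV_h^{\rf}=0$, and let $\pi_h(s)$ be uniform. Record the pair
$(H,0)$ at every $(h,s)$. All tables at step $H+1$ are $0$.
\FOR{$k=1,\dots,K$ and $h=1,\dots,H$}
\STATE At the current state $s$, play $(a,b)\sim\pi_h(s)$ and observe the next
state. Let $x=(s,a,b)$.
\IF{this visit ends a stage of $(h,x)$}
\STATE $\oQ_h(x)\gets\min\{\oQ^{(1)},\oQ^{(2)},\oQ_h(x)\}$ and
$\uQ_h(x)\gets\max\{\uQ^{(1)},\uQ^{(2)},\uQ_h(x)\}$.
\STATE $\pi_h(s)\gets\mathrm{CCE}(\oQ_h(s,\cdot,\cdot),\uQ_h(s,\cdot,\cdot))$.
\STATE $\oV_h(s)\gets\E_{\pi_h(s)}\oQ_h(s,\cdot,\cdot)$ and
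$\uV_h(s)\gets\E_{\pi_h(s)}\uQ_h(s,\cdot,\cdot)$.
\STATE If $(\oV_h(s),\uV_h(s))$ has a smaller difference than the pair recorded
at $(h,s)$, record it instead.
\ENDIF
\STATE If this is visit number $N_0$ to $(h,s)$, set
$(\oV_h^{\rf}(s),\uV_h^{\rf}(s))$ to the recorded pair.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent{\bf Parameters.}
Fix universal constants $c_1,c_2\ge2$, $c_3\ge5$ and $c_4\ge1$. For failure
probability $\delta$, let $\iota=\log(40SABH^3K^3/\delta)$; this carries out the
rescaling of $\delta$ with which the proof in \cite{F} begins. Let
$N_0=\lceil c_4H^5SAB\iota/\beta^2\rceil$ with $\beta\in(0,1]$. This covers both
choices that appear in \cite{F}, namely $\beta$ of order $1/H$ and
$\beta=H^{-1/2}$. We use only that $N_0\ge H^5SAB\iota$.

\smallskip\noindent{\bf Certified policy.}
The \emph{source} of an entry $\oQ_h^k(x)$ is the latest stage of $(h,x)$,
completed before episode $k$, at which a candidate attained the minimum in
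line~5. Let $\nu_h^k(s)$ be the min-player's marginal of $\pi_h^k(s)$. The
policy $\widehat\nu_h^k$ acts as follows from state $s$ at step $h$:
\begin{quote}
Play $b\sim\nu_h^k(s)$ and observe $a$. Draw an episode $\ell$ uniformly from
the source of $\oQ_h^k(s,a,b)$, or take $\ell=k$ if there is none. Continue with
$\widehat\nu_{h+1}^\ell$.
\end{quote}
The output $\nu^\out$ draws $k$ uniformly from $[K]$ and follows
$\widehat\nu_1^k$. The policies $\widehat\mu_h^k$ and $\mu^\out$ are defined
symmetrically from $\uQ$.

This is \cite[Algorithm 2]{F} with one convention fixed: \emph{when line 5 keeps
an old entry, the policy keeps the old stage}. The text of \cite{F} samples from
the previous stage, but its proof treats a retained entry as a trivial case,
which is valid under this convention. If the policy always moves to the latest
completed stage, the theorem can fail (Appendix~\ref{app:example}).

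\section{Theoretical Analysis}
\subsection{Main Result}
\begin{theorem}[{\cite[Theorem 4.1]{F}}]\label{thm}
Let $\delta\in(0,1)$ and run Algorithm~\ref{alg} for $K$ episodes. With
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V_1^{\dagger,\nu^\out}(s_1)-V_1^{\mu^\out,\dagger}(s_1)
\lesssim L^{3/2}\bigg(\sqrt{\frac{H^3SAB\iota}{K}}+\frac{H^2SN_0}{K}\bigg).
\end{equation}
Thus $(\mu^\out,\nu^\out)$ is an $\epsilon$-approximate Nash equilibrium once
$K$ exceeds $\widetilde O(H^3SAB/\epsilon^2)$ plus the lower-order term
$\widetilde O(H^7S^2AB/(\beta^2\epsilon))$.
\end{theorem}

The statement in \cite{F} suppresses its lower-order term. The bound given at
the end of their Appendix D, for $\beta=H^{-1/2}$, is
\[
\widetilde O\bigg(\sqrt{\frac{H^3SAB}{K}}
+\frac{H^8S^2(AB)^{3/2}(HK)^{1/4}}{K}\bigg).
\]
For the same $\beta$, our second term is $\widetilde O(H^8S^2AB/K)$, so
\eqref{eq:main} implies this bound for every $K$. Inside the $\widetilde O$, our
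leading term has an extra factor $L^{3/2}$.

One may instead keep the latest-stage output rule, and replace the old entries
in line 5 by the constants $H-h+1$ and $0$. The proof below covers that variant
too, since it never uses monotonicity of $\oQ$ or $\uQ$ in $k$.

\subsection{Proof Outline}
We follow three gaps along the trajectories, all equal to $0$ at step $H+1$:
\[
\Delta_h^k=(\oV_h^k-\uV_h^k)(s_h^k),\qquad
G_h^k=(\oQ_h^k-\uQ_h^k)(x_h^k),\qquad
R_h^k=(\oV_h^{\rf,k}-\uV_h^{\rf,k})(s_h^k).
\]
Put $K_0=K+H^2SN_0$. The four lemmas below hold on one event of probability at
least $1-\delta$, defined in Appendix~\ref{app:event}. Appendices
\ref{app:I}--\ref{app:support} contain their complete proofs.

\smallskip\noindent{\bf Step I:} The estimates bound the best responses to the
certified policies, and therefore enclose $V^*$.
\begin{lemma}\label{lem:I}
For all $h\in[H]$ and $k\le K+1$, we have $\uQ_h^k\le Q_h^*\le\oQ_h^k$ and
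\[
0\le\uV_h^k\le V_h^{\widehat\mu_h^k,\dagger}\le V_h^*
\le V_h^{\dagger,\widehat\nu_h^k}\le\oV_h^k\le H,\qquad
0\le\uV_h^{\rf,k}\le V_h^*\le\oV_h^{\rf,k}\le H.
\]
\end{lemma}

\noindent{\bf Step II:} The first candidate alone bounds the sum of the squared
gaps. The min-gap reference is then accurate because a minimum is at most an
average.
\begin{lemma}\label{lem:II}
For every $h$, $\sum_k(\Delta_h^k)^2\lesssim N_0L$ and
$\sum_k(R_h^k)^2\lesssim K_0L$.
\end{lemma}

\noindent{\bf Step III:} These sums of squares bound the bonuses. Let
$\ob_h^k,\ub_h^k$ be the bonuses of the last stage of $(h,x_h^k)$ completed
before episode $k$. A primed sum omits the visits for which there is no such
stage.
\begin{lemma}\label{lem:III}
$\sum'_{h,k}(\ob_h^k+\ub_h^k)\lesssim\sqrt{H^3SAB\iota K_0L^3}$.
\end{lemma}

\noindent{\bf Step IV:} The recursion of Step II, run without squares on the
second candidate, bounds the gaps at $s_1$.
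\begin{lemma}\label{lem:IV}
$\sum_k\Delta_1^k\lesssim\sqrt{H^3SAB\iota K_0L^3}+H^2SN_0L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Revealing the initial index $k$ can only help an opponent. So by
Lemma~\ref{lem:I}, the left side of \eqref{eq:main} is at most
$\frac1K\sum_k\Delta_1^k$. Apply Lemma~\ref{lem:IV} and use
$H^3SAB\iota K_0\le H^3SAB\iota K+SN_0^2$.
\end{proof}

\section{Conclusion}
The horizon-optimal rate of min-gap Q-learning follows from running one
recursion twice, first on the squared gaps and then on the gaps themselves. The
argument needs no monotonicity of the value estimates and never evaluates the
executed policies. It would be interesting to know whether it extends to
algorithms whose sample complexity scales with $A+B$.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Notations and the Good Event}\label{app:event}
When a visit $(h,k)$ is under discussion, $I,J,n,\check n$ are those of the last
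stage of $(h,x_h^k)$ completed before episode $k$. Let $\lambda_h^k(s)$ be the
indicator that $(h,s)$ has fewer than $N_0$ visits before episode $k$, with
$\lambda_{H+1}^k=0$. Then
\begin{equation}\label{eq:lambda}
\textstyle\sum_k\lambda_h^k(s_h^k)\le SN_0 .
\end{equation}
Define also
\[
w_h^k=V_h^*(s_h^k),\qquad D_h^k=w_{h+1}^k-P_hV_{h+1}^*(x_h^k),\qquad
Y_h^k=(D_h^k)^2+(w_h^k)^2-(w_{h+1}^k)^2 .
\]
The \emph{good event} is the event that the conclusions of the concentration
inequality, Lemma~\ref{lem:conc}, hold for the following sequences.
\begin{itemize}
\item[(E1)] For each $(h,x)$ and each stage that ends within $K$ visits:
$v^\ell\in[0,H]$ and $v^\ell-u^\ell\in[-H,H]$ over $J$, $u^\ell\in[0,H]$ over
$I$, and their three pessimistic counterparts. Terms are indexed by visit number
and conditioned on the history through the actions of that visit. A visit that
never occurs contributes $0$.
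\item[(E2)] For each $h$, three sequences indexed by $k$. The first is
$(G_h^k)^2\in[0,H^2]$, conditioned on the history through $s_h^k$. The others
are $G_h^k\in[0,H]$ and $\lambda_h^k(s_h^k)\in[0,1]$, conditioned on the history
just before $s_h^k$ is drawn.
\item[(E3)] All $Y_h^k\in[-H^2,2H^2]$ in chronological order, each conditioned
on the history through $s_h^k$.
\end{itemize}
Formally, each term is truncated to its stated range. Lemma~\ref{lem:I} at a
given step shows that the truncation is inactive for all entries of the tables
at that step, so it changes neither the terms nor their conditional means. There
are at most $6HSABK+3H+1\le10HSABK$ sequences, each of length at most $HK$. The
good event therefore fails with probability at most
$40SABH^3K^3e^{-\iota}=\delta$. We work on it in Appendices
\ref{app:I}--\ref{app:IV}.

\section{Proof of Lemma~\ref{lem:I} (Step I)}\label{app:I}
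We use backward induction on $h$, starting from the zero values at step $H+1$.
We treat the optimistic side; the other side is symmetric. By construction
$\oQ_h,\oV_h\le H-h+1$.

Consider the end of a stage of $(h,x)$, and put
\[
q=r_h(x)+\av{P_h\oV_{h+1}(x)}_J,\qquad
\psi=\av{P_h\oV_{h+1}^{\rf}(x)}_I-\av{P_h\oV_{h+1}^{\rf}(x)}_J .
\]
By the induction hypothesis, the truncation in (E1) is inactive. So replacing
the samples by their conditional means changes the first candidate by at most
$\gamma$ and the second by at most $\ob$. That is, $\oQ^{(1)}\ge q$ and
$0\le\oQ^{(2)}-q-\psi\le2\ob$.

Each reference value changes at most once, downwards from $H$. Since $J$
consists of the latest episodes of $I$, this gives $\psi\ge0$. It also gives
$0\le\oV_{h+1}^{\rf,\ell}-\oV_{h+1}^{\rf,K+1}\le H\lambda_{h+1}^\ell$, so
$\psi\le H\av{P_h\lambda_{h+1}(x)}_I$. Hence
\begin{equation}\label{eq:cand}
\oQ^{(1)}\ge q,\qquad
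q\le\oQ^{(2)}\le q+H\av{P_h\lambda_{h+1}(x)}_I+2\ob .
\end{equation}

An entry $\oQ_h^k(x)$ equals either $H-h+1$ or a candidate of its source $J$. In
the second case, \eqref{eq:cand} and the induction hypothesis give
\[
\oQ_h^k(x)\ge r_h(x)+\frac1{|J|}\sum_{\ell\in J}
P_hV_{h+1}^{\dagger,\widehat\nu_{h+1}^\ell}(x).
\]
In both cases $\oQ_h^k(x)$ is at least $Q_h^*(x)$. It is also at least the
expected reward that the max-player can collect against $\widehat\nu_h^k$, given
that $x$ is played at step $h$. Condition \eqref{eq:cce} holds at all times,
since the initial tables are constant. Therefore
\[
\oV_h^k(s)\ge\max_a\E_{b\sim\nu_h^k(s)}\oQ_h^k(s,a,b)
\ge V_h^{\dagger,\widehat\nu_h^k}(s)\ge V_h^*(s).
\]
Finally, $\oV_h^{\rf,k}(s)$ is either $H$ or a value taken by $\oV_h(s)$. \qed

\section{Proof of Lemma~\ref{lem:II} (Step II)}
For each $h$, at most $HSAB$ visits lie in a first stage, and they have
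$G_h^k\le H$. At any other visit, the first candidates give
\[
0\le G_h^k\le\av{\Delta_{h+1}}_J+4H\sqrt{\iota/\check n}.
\]
Square this, using $(y+z)^2\le(1+\frac1H)y^2+(1+H)z^2$ and Jensen's inequality:
\[
(G_h^k)^2\le(1+\tfrac1H)\av{\Delta_{h+1}^2}_J+32H^3\iota/\check n .
\]
Given the history through $s_h^k$, the mean of $G_h^k$ is $\Delta_h^k$, so the
mean of $(G_h^k)^2$ is at least $(\Delta_h^k)^2$. By (E2) in the form
\eqref{eq:mult}, and then Lemma~\ref{lem:count},
\[
\sum_k(\Delta_h^k)^2\le(1+\tfrac1H)\sum_k(G_h^k)^2+4H^3\iota
\le(1+\tfrac1H)^3\sum_k(\Delta_{h+1}^k)^2+O(H^4SAB\iota L).
\]
Since $(1+\frac1H)^{3H}\le e^3$, iterating gives
$\sum_k(\Delta_h^k)^2\lesssim H^5SAB\iota L\le N_0L$.

Now suppose that $\lambda_h^k(s_h^k)=0$. As $N_0\ge HAB$, some stage ended
during the first $N_0$ visits to $(h,s_h^k)$. The gap after an update never
exceeds the initial gap $H-h+1$. So line 8 ensures that
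$R_h^k\le\Delta_h^\ell$ for each of these $N_0$ visits $\ell$, and
\[
(R_h^k)^2\le\frac1{N_0}\sum_{\ell=1}^K(\Delta_h^\ell)^2\lesssim L .
\]
By \eqref{eq:lambda}, the remaining episodes contribute at most $H^2SN_0$ to
$\sum_k(R_h^k)^2$. \qed

\section{Proof of Lemma~\ref{lem:III} (Step III)}
\noindent{\bf Step i: the total variance.}
Fix $(h,k)$, drop the superscript $k$, and let $\E$ be conditional on the
history through $s_h$. Once the actions are also given, $D_h$ is $w_{h+1}$ minus
its mean, and $w_h$ is a constant. Hence $\E D_h^2\le\E(w_{h+1}-w_h)^2$. By
Lemma~\ref{lem:I}, $w_h\le\oV_h(s_h)$ and
$\E w_{h+1}\ge\E Q_h^*(x_h)-1\ge\uV_h(s_h)-1$. Thus
\[
\E Y_h\le2w_h\,\E(w_h-w_{h+1})\le2H(1+\Delta_h)\le3H+H\Delta_h^2 .
\]
The squares of $w$ telescope and $w_{H+1}=0$, so $\sum_hD_h^2\le\sum_hY_h$ in
every episode. By (E3) and Lemma~\ref{lem:II},
\begin{equation}\label{eq:total}
\sum_{h,k}(D_h^k)^2\lesssim H^2K+H^2N_0L+H^2\sqrt{HK\iota}\lesssim H^2K_0L .
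\end{equation}

\noindent{\bf Step ii: the bonuses.}
Fix a visit $(h,k)$ outside a first stage. By Lemma~\ref{lem:I},
$0\le u^\ell-w_{h+1}^\ell\le R_{h+1}^\ell$ and
$0\le v^\ell-w_{h+1}^\ell\le\Delta_{h+1}^\ell$. Bound the two variances in
\eqref{eq:bonus} by the mean squares about $P_hV_{h+1}^*(x_h^k)$ and about $0$,
respectively:
\[
\Var_I(u)\le2\av{D_h^2+R_{h+1}^2}_I,\qquad
\Var_J(v-u)\le\av{\Delta_{h+1}^2+R_{h+1}^2}_J .
\]
The same bounds hold on the pessimistic side. Moreover,
$H(\iota/\check n)^{3/4}\le\sqrt{\iota/\check n}+H^2\iota/\check n$ by the
AM--GM inequality, and $\check n\le n\le3H\check n$ by Lemma~\ref{lem:count}.
Therefore
\[
\ob_h^k+\ub_h^k\lesssim\sqrt{\frac{Z_h^k\,\iota}{n}}+\frac{H^3\iota}{n},
\qquad
Z_h^k=H+\av{D_h^2+R_{h+1}^2}_I+H\av{\Delta_{h+1}^2+R_{h+1}^2}_J .
\]
By Lemma~\ref{lem:count}, and then \eqref{eq:total} and Lemma~\ref{lem:II},
\[
\sump_{h,k}Z_h^k\lesssim H^2K+L\sum_{h,k}(D_h^k)^2
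+HL\sum_{h,k}\big((\Delta_h^k)^2+(R_h^k)^2\big)\lesssim H^2K_0L^2 .
\]
Since $\sum'_{h,k}1/n\le3HSABL$, the Cauchy--Schwarz inequality gives
\[
\sump_{h,k}(\ob_h^k+\ub_h^k)
\lesssim\sqrt{HSABL\iota\cdot H^2K_0L^2}+H^4SAB\iota L .
\]
The first term dominates because $K_0\ge H^5SAB\iota$. \qed

\section{Proof of Lemma~\ref{lem:IV} (Step IV)}\label{app:IV}
Let $g_h^k$ and $p_h^k$ be the means of $G_h^k$ and $\lambda_h^k(s_h^k)$ given
the history just before $s_h^k$ is drawn. They are nonnegative, and
\[
g_1^k=\Delta_1^k,\qquad
g_{h+1}^k=P_h(\oV_{h+1}^k-\uV_{h+1}^k)(x_h^k),\qquad
p_{h+1}^k=P_h\lambda_{h+1}^k(x_h^k).
\]
By (E2) and \eqref{eq:lambda}, $\sum_kp_h^k\le2SN_0+4H\iota\lesssim SN_0$.
Outside a first stage, \eqref{eq:cand} and its pessimistic counterpart give
\[
G_h^k\le\oQ^{(2)}-\uQ^{(2)}
\le\av{g_{h+1}}_J+2H\av{p_{h+1}}_I+2(\ob_h^k+\ub_h^k).
\]
First stages contribute at most $H^2SAB\le N_0$ to $\sum_kG_h^k$. By (E2) and
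then Lemma~\ref{lem:count},
\[
\sum_kg_h^k\le(1+\tfrac1H)\sum_kG_h^k+4H^2\iota
\le(1+\tfrac1H)^2\sum_kg_{h+1}^k+O(HSN_0L)+4\sump_k(\ob_h^k+\ub_h^k).
\]
Iterate from $g_{H+1}^k=0$ and apply Lemma~\ref{lem:III}. \qed

\section{Supporting Lemmas}\label{app:support}
\begin{lemma}\label{lem:count}
At the end of every stage, $n\le3H\check n$. For every $h$ and all
$y^1,\dots,y^K\ge0$,
\[
\sump_k\av{y}_J\le(1+\tfrac1H)\sum_ky^k,\qquad
\sump_k\av{y}_I\le3L\sum_ky^k,\qquad
\sump_k\frac1n\le3SABL .
\]
\end{lemma}
\begin{proof}
As $e_j\ge H$, we have $e_{j+1}-e_j=\lfloor e_j/H\rfloor\ge e_j/(2H)$. Summing
over the earlier stages gives $n-\check n\le2H\check n$. An episode of stage $j$
belongs to $J$ for at most $e_{j+1}$ visits, each time with weight $1/e_j$. This
proves the first sum bound. At the $i$th visit to $(h,x)$, with $i>H$, we have
$i\le n+2\check n\le3n$. So the sum of $1/n$ over these visits is at most
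$3\sum_{i\le K}1/i\le3L$. This proves the other two.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_m$ be adapted to $(\mathcal F_i)$, with values in a fixed
interval of length $M$. Let $\xi_i=\E[X_i|\mathcal F_{i-1}]$ and
$W=\sum_i(X_i-\bar X)^2$, where $\bar X$ is the sample mean. For $\iota\ge1$,
with probability at least $1-4m^2e^{-\iota}$,
\[
\Big|\sum_i(X_i-\xi_i)\Big|
\le\min\Big\{M\sqrt{2m\iota},\ 2\sqrt{W\iota}+\tfrac52M\iota\Big\}.
\]
If the interval is $[0,M]$, then on the same event
\begin{equation}\label{eq:mult}
\sum_i\xi_i\le(1+\tfrac1H)\sum_iX_i+4HM\iota .
\end{equation}
\end{lemma}
\begin{proof}
The first bound in the minimum is the Azuma--Hoeffding inequality, and it fails
with probability at most $2e^{-\iota}$. For the second, rescale the interval to
$[0,1]$. Fix $c\in[0,1]$, $t\ge2$ and a sign, and let $z_i=\pm(X_i-c)/t$. Since
$e^{z-z^2}\le1+z$ for $z\ge-\frac12$, we have
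$\E[e^{z_i-z_i^2}|\mathcal F_{i-1}]\le e^{\E[z_i|\mathcal F_{i-1}]}$. So
$\exp\sum_i(z_i-\E[z_i|\mathcal F_{i-1}]-z_i^2)$ has mean at most $1$. By
Markov's inequality and a union bound, with probability at least
$1-2m^2e^{-\iota}$,
\[
\Big|\sum_i(X_i-\xi_i)\Big|\le\frac1t\sum_i(X_i-c)^2+t\iota
\quad\text{for all }c\in\{\tfrac1m,\tfrac2m,\dots,1\},\ t\in\{2,\dots,m+1\}.
\]
Take $c$ within $1/m$ of $\bar X$, so that $\sum_i(X_i-c)^2\le W+1$. Take
$t=2+\lfloor\sqrt{W/\iota}\rfloor$, which is allowed since $W\le m/4$. This
gives the second bound. For \eqref{eq:mult}, note that $W\le M\sum_iX_i$, so
$2\sqrt{W\iota}\le\frac1H\sum_iX_i+HM\iota$.
\end{proof}

\section{Why the Output Convention Is Needed}\label{app:example}
This appendix is not used in the proof of Theorem~\ref{thm}.

\begin{proposition}
Keep Algorithm~\ref{alg}, with $\beta$ fixed, but let the certified policies
always sample from the latest completed stage. There are constants $B$ and
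$\delta>0$ such that, for every large $K$, some game with $H=S=3$, $A=2$ and
some rule for selecting CCEs have the following property. With probability
greater than $\delta$, the output is not a $\frac14$-approximate Nash
equilibrium.
\end{proposition}
\begin{proof}
\emph{The game.} The initial state is $z$. States $z_0$ and $z_1$ are absorbing,
with rewards $0$ and $1$. At $z$, a column $b\ge2$ pays $1$ and leads to $z_1$.
Column $1$ pays $0$ and stays at $z$, except that the pair $(2,1)$ at step $1$
pays $\theta\le\frac12$ and leads to $z_0$. Thus $V_1^*(z)=\theta$; we choose
$\theta$ below. All tables mentioned below are at $z$. Transitions are
deterministic, so (E1) and Lemma~\ref{lem:I} hold surely. In particular,
$\oQ_h(a,b)=H-h+1$ for $b\ge2$, and $\uQ_h(a,1)=0$ unless $(h,a)=(1,2)$.

\emph{The oracle.} By these facts, the following pure choices satisfy
\eqref{eq:cce}.
\begin{itemize}
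\item At step 1, choose $(1,1)$ if $\oQ_1(1,1)>\oQ_1(2,1)$. Otherwise choose
$(2,b)$ with $b$ minimizing $\uQ_1(2,b)$.
\item At step 2, choose $(a,1)$, where $a$ is the least maximizer of
$\oQ_2(\cdot,1)$.
\item At step 3, do likewise with $\oQ_3$ until the first call at which
$\oV_2\le\frac14$. From that call on, choose $(1,b)$ with the least $b\ge2$ such
that $\uQ_3(1,b)=0$, while one exists. Call this period the \emph{bad phase}.
\end{itemize}
All other choices are arbitrary. With probability $(2B)^{-9}$, the initial
uniform policies play $(1,1)$ throughout the first three episodes. We work on
this event. Measure time by the number of plays of $(1,1)$ at step 1. Until the
bad phase ends, the tables at steps 2 and 3 are then deterministic functions of
time, independent of $\theta$.

\emph{The bad phase.} The constants in the bounds $O(\iota)$ below do not depend
on $B$. After $O(\iota)$ plays of a pair, its stages have $\gamma\le\frac18$.
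Greedy play thus gives $\oV_3\le\frac18$, and then $\oV_2\le\frac14$, within time
$O(\iota)$, unless the bad phase has already begun. So it begins by time
$O(\iota)$. It lasts at least $(B-1)\iota$, since both bonuses exceed $1$ while
$\check n\le\iota$. Fix $B$ so large that all times below are less than
$(B-1)\iota$. They are then less than $N_0$, so the references at steps 2 and 3
are still constant.

In the bad phase $\oV_3=1$. A step-2 stage inside this phase has optimistic
candidates at least $1$, so it leaves $\oQ_2$ unchanged. One such stage ends at
a time $t_1=O(\iota)$. From then on the same row $a^*$ is played at step 2, its
latest completed stage lies in the bad phase, and $\oV_2$ stays at a value
$w\le\frac14$. All earlier values of $\oV_2$ are at least $w$.

\emph{The choice of $\theta$.} For stage $i$ of $(1,1)$ at step 1, let $d_i$ be
the smaller of $\gamma$ and the $c_3$-term of \eqref{eq:bonus}. Both $n$ and
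$\check n$ grow by a factor at least $7/6$ per stage, so
$d_i\ge\sqrt{7/6}\,d_{i+1}$. Let $j$ be the first stage that starts after $t_1$
and has $\gamma\le\frac14$. It ends at time $O(\iota)$, so $d_j=\Omega(1)$. The
smaller optimistic candidate of a stage $i\le j$ is at least $w+d_i$. Equality
holds for $i=j$, where the empirical variances vanish. Set
$\theta=w+d_j\le\frac12$.

Until stage $j$ ends, $\oQ_1(1,1)\ge\theta+\Omega(1)$, and hence
$\Delta_1^k=\Omega(1)$ by \eqref{eq:cce}. On the good event, Lemma~\ref{lem:IV}
shows that this lasts only $o(K)$ episodes. Afterwards
$\oQ_1(1,1)=\theta\le\oQ_1(2,1)$. So $(1,1)$ is never played again at step 1,
and $j$ remains its latest completed stage.

\emph{The deviation.} Let the max-player play row $1$ and then row $a^*$ against
$\nu^\out$. With probability $1-o(1)$, the initial index comes after stage $j$.
If the first column is at least $2$, the total reward is $3$. Otherwise the
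index moves into stage $j$ and then into the bad phase, and the last step pays
$1$. Thus $V_1^{\dagger,\nu^\out}(z)\ge1-o(1)$, whereas
$V_1^{\mu^\out,\dagger}(z)\le\theta\le\frac12$. This happens with probability at
least $(2B)^{-9}-\delta$, which exceeds $\delta$ for $\delta=(2B)^{-9}/3$.
\end{proof}

\end{document}
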